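# On the rate of convergence of forests with small leaves and response-dependent splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ be uniform on $[0,1]^d$ and let $Y=r(\mathbf X)+\varepsilon$, where the noise is centred, independent of $\mathbf X$, and has a neighbourhood of $0$ in its support. Consider forests whose trees are grown on all $n$ observations by axis-parallel cuts, with between $1$ and $k$ observations in each leaf. If the cuts ignore the responses, counting layered nearest neighbours shows that the mean squared error is at least of order $1/(k(\log n)^{d-1})$. We show that this barrier disappears when the cuts may depend on the responses and may be placed arbitrarily close to data points. For bounded noise with a bounded density, there is a constant $k$ such that, in every dimension $d\ge2$, some forest of this kind has risk $\mathcal O(n^{-2\beta/(2\beta+d)})$ over any given Hölder ball of smoothness $\beta$. In dimension one no such forest is consistent. For noise with median zero, no atom at zero and a finite fourth moment, Gaussian noise included, the same rates are attained with exactly one observation per leaf, in every fixed dimension above a threshold that depends only on the noise law. In both cases the rate $1/n$ is attained for affine functions with bounded coefficients. These are existence results, and the splitting rules are not CART.

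## 1 Introduction

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be an i.i.d. sample in $\mathbb R^d\times\mathbb R$. Call $\mathbf X_i$ a *layered nearest neighbour* (LNN) of $\mathbf x$ when it is the only observation in the box spanned by $\mathbf x$ and $\mathbf X_i$. Breiman [5] advises growing the trees of a forest to full depth. A tree with one observation per leaf predicts at $\mathbf x$ the response of an LNN, so a forest of such trees is a weighted LNN estimate.

Lin and Jeon [9] and Biau and Devroye [4] turned this observation into a lower bound. For an almost everywhere continuous density, the number $L_n(\mathbf x)$ of LNN has mean asymptotic to $2^d(\log n)^{d-1}/(d-1)!$ at almost all $\mathbf x$ [4, Theorem 2.2]. If the cuts do not depend on the responses and the noise variance is $\sigma^2$, then the forest $r_n$ satisfies
$$\mathbb E[r_n(\mathbf x)-r(\mathbf x)]^2\ge \frac{\sigma^2}{\mathbb EL_n(\mathbf x)} \tag{1}$$
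[4, Proposition 3.1]. With at most $k$ observations per leaf, the bound is of order $1/(k(\log n)^{d-1})$ [9].

The count of neighbours is the same for every splitting rule. On this ground it is suggested in [4, Section 3.1] that adaptive forests must be slow as well, and the remedies proposed there are growing leaves and small subsamples. Later work points the same way. Tang et al. [12] give conditions under which deep forests are inconsistent. Arnould et al. [2] prove that the interpolating median forest converges at rate $(\log n)^{-(d-1)/2}$, and conclude that interpolation damages the rate. Chetverikov et al. [6] prove that for $d=1$, forests with a fixed node size are inconsistent whatever the splitting criterion. As far as we know, no polynomial rate has been obtained under noise, in a fixed dimension, for axis-parallel forests with bounded leaves and no subsampling.

Our aim is to decide whether small leaves, by themselves, force slow convergence. They do not. We work with a uniform design and additive noise, under assumptions stated in section 2, in two situations:

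- any dimension $d\ge2$, bounded noise, and leaves of bounded size;
- any sufficiently large fixed dimension, noise with median zero, and one observation per leaf.

In both, a forest can copy any mixture of step functions on $N$ preassigned cells that are uniformly close to $r$, at a cost $\mathcal O(N/n)$ in squared error. The classical rates over Hölder balls follow, and so does the parametric rate for affine functions. In particular, the non-adaptivity assumption cannot be removed from (1).

The mechanism is exact cancellation. We show that on a large random set of points carrying pure noise, some mixture of trees with small leaves is, with high probability, *equal to zero almost everywhere*. Interpolating kernel estimates can be rate optimal because they confine each error to a narrow spike (Belkin et al. [3]), and a similar picture has been proposed for forests (Wyner et al. [13]). That device is not directly available here. Every leaf must contain an observation, so each tree reproduces noisy responses throughout the space, and the errors have to cancel between trees.

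Our splitting rules use a preliminary estimate and place cuts right next to observations. The leaf size in the first situation and the dimension in the second are very large constants. We make no claim about the rate of CART forests, about midpoint cuts, or about computational efficiency. Whether one observation per leaf suffices in small dimensions $d\ge2$ is left open.

Section 2 states the main results and reduces them to the cancellation property. That property is proved for bounded leaves in section 3 and for fully grown trees in section 4. Section 5 contains four technical lemmas.

## 2 Forests that copy a given estimate

A *labelled set* is a finite subset of $\mathbb R^d$ in which no two points share a coordinate and each point carries a real label. A *$k$-tree* on it is a recursive partition of $\mathbb R^d$ by axis-parallel cuts in which every leaf holds between $1$ and $k$ points. We identify the tree with the function equal on each leaf to the mean label of that leaf. A *$k$-forest* is a convex combination of $k$-trees. When the labels are the $Y_i$, it has the usual form $r_n(\mathbf x)=\mathbb E_\Theta\, t(\mathbf x,\Theta,\mathcal D_n)$, where $\mathcal D_n$ is the sample and $\Theta$ is an independent randomizing variable.

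We place each threshold at a coordinate of one of the points, and assign the cutting hyperplane to either side. There are then finitely many trees, and a leaf may have zero volume.

**Remark** This is only a convention. Moving the thresholds slightly off the data coordinates gives leaves of positive volume that hold the same observations, and changes the forest on a set of arbitrarily small volume.

From now on $\mathbf X$ is uniform on $[0,1]^d$ and $Y=r(\mathbf X)+\varepsilon$. The noise $\varepsilon$ is independent of $\mathbf X$, has mean zero, and its support contains a neighbourhood of $0$. Norms and volumes refer to $[0,1]^d$. We consider two settings.

**(A)** $\varepsilon$ is bounded and has a bounded density, $d\ge2$ and $k\ge k_0$.

**(B)** $\mathbb P(\varepsilon>0)=\mathbb P(\varepsilon<0)=1/2$, $\mathbb E\varepsilon^4<\infty$, $d\ge d_0$ and $k=1$.

The constants $k_0$ and $d_0$ are supplied by Theorems 3.1 and 4.1. They depend only on the law of $\varepsilon$ up to scale. Thus $d_0$ is an absolute constant for Gaussian noise.

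**Theorem 2.1 (Copying)** *Assume (A) or (B). There is $\delta>0$ with the following property. Let $\theta$ be a random variable independent of the data, and let $\mathcal P_\theta$ be a recursive axis-parallel partition of $[0,1]^d$ into at most $N$ cells, determined by $\theta$. Let $g_\theta$ be constant on these cells, with values that may depend on the data. If $|r|\le B$ and $|g_\theta|\le B$, then there is a $k$-forest $r_n$, constructed from the data and the $g_\theta$ alone, such that*
$$\mathbb E\|r_n-\mathbb E_\theta g_\theta\|_2^2\le C\left(\frac Nn+\mathbb P(\|g_\theta-r\|_\infty>\delta)\right).$$
*The constant $C$ depends only on $B$ and the law of $\varepsilon$.*

**Theorem 2.2 (Rates)** *Assume (A) or (B).*

*(i) Let $\beta>0$ and let $\mathcal H$ be a ball of the Hölder space $C^\beta(\mathbb R^d)$. There is a $k$-forest with*
$$\sup_{r\in\mathcal H}\mathbb E\|r_n-r\|_2^2=\mathcal O\big(n^{-2\beta/(2\beta+d)}\big).$$

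*(ii) Over the affine functions with coefficients in a given bounded set, there is a $k$-forest with risk $\mathcal O(1/n)$.*

For Gaussian noise the rate in (i) is minimax (Stone [11]). Under (B), $r_n$ interpolates the data and is a weighted LNN estimate. Averaging $M$ independent trees instead of taking $\mathbb E_\Theta$ adds at most $\mathbb E\max_iY_i^2/M$ to the risk, so $M=n^2$ trees suffice.

**Remark** The condition $d\ge2$ in (A) is necessary. Let $d=1$ and $r=0$, and choose $c>0$ with $p=\mathbb P(\varepsilon>c)>0$. The leaf of $x$ holds only points that are among the $k$ nearest to $x$ on either side. With probability at least $p^{2k}$ all their responses exceed $c$. Hence every $k$-forest has risk at least $c^2p^{2k}$.

Fix $k$. A nonempty labelled set is *neutral* if some $k$-forest on it vanishes almost everywhere on $\mathbb R^d$. It is *$\delta$-neutral* if it stays neutral whenever each label is changed by at most $\delta$. The empty set is not neutral. Both properties depend only on the labels and on the order of the points along each axis. If they hold for the projection on two coordinates, they hold in $\mathbb R^d$.

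**Lemma 2.1** *Suppose that, sorted along some axis, a labelled set consists of a neutral set, then points $\mathbf z_1,\dots,\mathbf z_m$, then another neutral set. It is neutral if $m\le1$, or if the labels of the $\mathbf z_i$ are nonzero and alternate in sign.*

**Proof of Lemma 2.1** If $m=0$, cut between the two sets. Otherwise cut at $\mathbf z_1$ and at $\mathbf z_m$, giving both hyperplanes to the middle slab. Use the two vanishing forests outside the slab. If $m=1$, the slab is a leaf of zero volume. If $m\ge2$, separate $\mathbf z_i$ from $\mathbf z_{i+1}$ by a cut through one or the other, so that the gap between them receives one of their two labels. These have opposite signs, and a suitable random choice has mean zero. ■

Let $\alpha(\lambda)$ be the probability that a homogeneous Poisson process with mean total $\lambda$ in a box, labelled by independent copies of $\varepsilon$, is not $\delta$-neutral. Theorems 3.1 and 4.1 below show that, under (A) or (B), there is $\delta>0$ such that
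$$\alpha(\lambda)\le C\lambda^{-6}.$$
A Poisson variable with integer mean $m$ equals $m$ with probability at least $c/\sqrt m$. Hence, for $m\ge1$,
$$\mathbb P(m\text{ uniform points labelled by noise are not }\delta\text{-neutral})\le C/m. \tag{2}$$

**Proof of Theorem 2.1** By Jensen's inequality we may fix $\theta$ and write $g=g_\theta$. Let $N_Q$ be the number of observations in the cell $Q$. Remove from $\mathcal P_\theta$ the cuts that have no observation on one side, so that the nonempty cells extend over the empty ones. Let $t_0$ be the $1$-tree obtained by further cutting each nonempty cell into slabs along the first axis, without looking at the responses.

If the points of a nonempty cell $Q$, labelled by $Y_i-g(Q)$, are neutral, use there a forest that equals $g(Q)$ almost everywhere. Otherwise use $t_0$, and call $Q$ faulty. This defines $r_n$.

If $\|g-r\|_\infty\le\delta$, the points of a faulty cell labelled by $\varepsilon_i$ are not $\delta$-neutral. Since $\mathbb E[\mathbf 1_{[N_Q\ge1]}/N_Q]\le2/(n|Q|)$, it follows from (2) that the total volume $V$ of the faulty cells satisfies
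$$\mathbb EV\le CN/n+\mathbb P(\|g-r\|_\infty>\delta).$$
Let $v_i$ be the fraction of $Q$ occupied by the leaf of $\mathbf X_i$ in $t_0$, and put $U_Q=\sum_{\mathbf X_i\in Q}v_i(\varepsilon_i^2-\mathbb E\varepsilon^2)$. Then
$$\int_Q(t_0-g)^2\le C|Q|(1+U_Q^2).$$
The moments of uniform spacings give $\mathbb E[U_Q^2\mid N_Q]\le C/N_Q$. So the faulty cells contribute at most $C(\mathbb EV+N/n)$.

On an empty cell $|r_n|\le B+|t_0|$, and $\mathbb E[t_0(\mathbf x)^2\mid\mathbf X_1,\dots,\mathbf X_n]\le C$. The empty cells therefore contribute at most $C\sum_Q|Q|e^{-n|Q|}\le CN/n$. On all other cells $r_n=g$ almost everywhere. ■

**Proof of Theorem 2.2** (i) Put $h=n^{-1/(2\beta+d)}$. Estimate by empirical means the coefficients of $r$ in an orthonormal basis of the piecewise polynomials of degree $\lfloor\beta\rfloor$ on a grid of mesh about $h$. The risk is $\mathcal O(h^{2\beta}+h^{-d}/n)=\mathcal O(h^{2\beta})$. Projecting on a fine finite net of $\mathcal H$ gives an estimate $\hat r\in\mathcal H$ with risk of the same order. By equicontinuity, $\|\hat r-r\|_\infty>\delta/2$ implies $\|\hat r-r\|_2\ge c$, so this event has probability $\mathcal O(h^{2\beta})$.

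Let $\mathbf U$ be uniform on $[-h/2,h/2]^d$ and define $A\varphi(\mathbf x)=\mathbb E\varphi(\mathbf x+\mathbf U)$. Fix an integer $m>\beta$ and put $\psi=\sum_{j=0}^{m-1}(I-A)^j\hat r$. Let $\mathcal P_\theta$ be a uniformly shifted grid of mesh $h$, and let $g_\theta$ equal, on each grid cube, the value of $\psi$ at its centre. Then $\|g_\theta-\hat r\|_\infty=\mathcal O(h^{\min(\beta,1)})$ and
$$\mathbb E_\theta g_\theta=A\psi=\hat r-(I-A)^m\hat r.$$
The last term is an average of $m$-fold differences of $\hat r$ with steps $\mathcal O(h)$, so it is uniformly $\mathcal O(h^\beta)$. Apply Theorem 2.1 with $N=\mathcal O(h^{-d})$.

(ii) Argue in the same way with an affine $\hat r$ having bounded coefficients and risk $\mathcal O(1/n)$. Here $A\hat r=\hat r$, so we may take $\psi=\hat r$ and let $h$ be a small constant. ■

## 3 Leaves of bounded size

**Theorem 3.1** *Let the noise be as in (A). There are $k_0$, $\delta>0$ and $C$ such that $\alpha(\lambda)\le C\lambda^{-6}$ for all $d\ge2$ and $k\ge k_0$.*

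It suffices to treat $d=2$, with coordinates $(x,y)$, and to assume $|\varepsilon|\le1$. Fix $\eta>0$ such that $[-10\eta,10\eta]$ lies in the support of $\varepsilon$. We first show that a large set is likely to be neutral if large leaves are allowed. We then cut a much larger set into such pieces, of bounded size.

### 3.1 Good sets

Consider a list of labels with partial sums $S_0=0,S_1,S_2,\dots$ A block $(u,v]$ of the list is *elementary* if it contains an index $i$, the *pivot*, such that
$$S_{i-1},\quad S_u,\quad S_v,\quad S_i$$
is a monotone sequence whose consecutive terms differ by at least $\eta$.

**Lemma 3.1** *A set of at most $k$ points whose labels, sorted along an axis, form an elementary block is $\delta$-neutral for $\delta<\eta/k$.*

**Proof of Lemma 3.1** Suppose that the four sums increase; the other case is symmetric. The labels before the pivot have a negative sum, and so do those after it. Each of these sums becomes positive when the pivot is added, and the total is positive. These signs survive the perturbation.

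Consider four trees: make no cut, isolate the pivot in a leaf of zero volume, or cut at the pivot and send it left or right. Their values to the left and to the right of the pivot have signs $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$. Four points of $\mathbb R^2$, one in each open quadrant, have the origin in their convex hull. ■

To handle dependence later on, we must do without part of the information in the $y$-coordinate. A *mask* is a finite family of disjoint intervals $I\subset[0,1]$ with $\sum|I|^{1/2}\le\omega$. Here $\omega\in(0,1]$ is the constant of Lemma 5.2.

Given a mask, sort a labelled subset of $[0,1]^2$ by $x$. From any block of this list, form a second list by sorting the block by $y$ and merging the points of each mask interval into one entry, labelled by their sum. The block is *special* if the second list can be divided into elementary blocks whose pivots lie outside the mask. The set is *good* if its $x$-list is nonempty and can be divided into elementary and special blocks.

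By Lemmas 2.1 and 3.1, a good set of at most $k$ points is $\delta$-neutral for $\delta<\eta/k$. Goodness depends only on the *masked configuration*, in which every $y$-coordinate that falls in a mask interval is replaced by the name of that interval.

**Lemma 3.2** *Fix $J$. Take $N$ uniform points labelled by noise, and add at most $J$ deterministic points with labels in $[-1,1]$. The resulting set is good with probability tending to $1$ as $N\to\infty$, uniformly over the added points and the mask.*

**Proof of Lemma 3.2** Condition on the $x$-coordinates. The added points divide the random ones into at most $J+1$ runs. Passing to subsequences, we may assume that the length of each run either stays bounded or tends to infinity. A concatenation of good lists is good. It therefore suffices to treat $N$ random points preceded and followed by boundedly many arbitrary ones.

For a fixed real $s$, we cut the list by the following procedure, with $H=\gamma'\sqrt N$.

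1. Steer towards $6\eta$ as in Lemma 5.1, treating the arbitrary initial points as irregular steps, and stop at the first cut. This takes $\mathcal O_{\mathbb P}(1)$ steps and ends at a level between $2\eta$ and $3\eta$.
2. While the level of the last cut is at distance at least $H$ from $s$, cut off the shortest elementary or special block that moves this level by at least $\eta$ in the direction of $s$.
3. Steer to $s$ as in Lemma 5.1.

If the procedure ends and the sum $S$ of all the labels equals $s$, the list is good.

Fix $K$ and $\zeta>0$, and let $|s|\le K\sqrt N$. Stage 2 uses $\mathcal O(\sqrt N)$ blocks. By Lemma 5.2, with probability $1-o(1)$ the partial sums advance towards $s$ by less than $H$ during each of them. In that case stage 2, if it is needed, is over by the time the partial sums first reach or pass $s$. Given $\gamma>0$, Lemma 5.1 lets us choose $\gamma'$ so small that stage 3 takes at most $\zeta N/2$ steps with probability at least $1-\gamma$.

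Let $F_s$ be the event that the partial sums reach or pass $s$ within the first $(1-2\zeta)N$ random points, but the procedure has not ended within the first $(1-\zeta)N$. We have shown that $\mathbb P(F_s)\le\gamma+o(1)$, uniformly in $|s|\le K\sqrt N$.

Given the first $(1-\zeta)N$ random points, $S$ has a density bounded by $C/\sqrt{\zeta N}$, by the local limit theorem for bounded densities [10, Chapter VII]. Therefore
$$\mathbb P\big(F_S,\ |S|\le K\sqrt N\big)\le 2CK\zeta^{-1/2}(\gamma+o(1)).$$
By Donsker's theorem, if $K$ is large and $\zeta$ is small, then with limiting probability close to $1$ we have $|S|\le K\sqrt N$ and the partial sums reach or pass $S$ within the first $(1-2\zeta)N$ random points. Choose $K$ and $\zeta$ first, and then $\gamma$. ■

### 3.2 Tiling by good sets

Take a labelled Poisson process in $[0,1]^2$ with mean $\lambda=2^\ell\lambda_1$, where $\lambda_0\le\lambda_1<2\lambda_0$ and $\lambda_0$ is a large constant. A dyadic rectangle is *bad* if its points are not $\delta$-neutral. A *tile* is a dyadic rectangle of area $2^{-\ell}$.

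Fix an integer $G\ge2$ with $10\cdot2^{-G/2}\le\omega$. A family of tiles is *sparse* if the following holds for each member $t$. The vertical sides of the members of smaller height that meet $t$ are covered by dyadic intervals of distinct lengths, each at most $2^{1-G}$ times the height of $t$.

**Lemma 3.3** *For every $\kappa>0$, one can choose $\lambda_0$, $k$ and $\delta$ so that, for every $\ell$ and every sparse family $W$,*
$$\mathbb P(\text{all tiles of }W\text{ are bad})\le\kappa^{|W|}.$$

**Proof of Lemma 3.3** List the tiles $t_1,\dots,t_m$ by nondecreasing height. Rescale $t_i$ to the unit square, and let $U_i\subset[0,1]$ be the union of its covering intervals. The square roots of their lengths sum to at most $5\cdot2^{-G/2}\le\omega/2$, so $|U_i|\le1/4$.

Consider the maximal dyadic intervals $I$ with $|U_i\cap I|>|I|/4$. Each covering interval lies in one of them, and maximality gives $|U_i\cap I|\le|I|/2$. They form a mask, since $\sum|I|^{1/2}\le2\sum|U_i\cap I|^{1/2}\le\omega$.

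Take $k\ge4\lambda_0$ and $\delta<\eta/(4\lambda_0)$. Let $B_i$ be the event that $t_i$ holds more than $4\lambda_0$ points or is not good for its mask. If $t_i$ is bad, then $B_i$ occurs. Let $\mathcal F_i$ be generated by the process in $t_1\cup\dots\cup t_i$, and put
$$f_i=\mathbb E[\mathbf 1_{B_i}\cdots\mathbf 1_{B_m}\mid\mathcal F_i].$$

If $j>i$ and $t_j$ meets $t_i$, the vertical side of $t_i$ lies in a single mask interval of $t_j$. So moving points vertically inside $t_i$ does not affect $B_j$. Consequently, once the process outside $t_i$ is fixed, $f_i$ is a function of the masked configuration of $t_i$, and it vanishes off $B_i$.

Inside $t_i$, the $\sigma$-field $\mathcal F_{i-1}$ sees only points with $y\in U_i$. These form an independent thinning of the masked configuration, with retention probabilities at most $1/2$. Their exact $y$-coordinates carry no further information on $f_i$. Lemma 5.3 gives
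$$\|\mathbb E[f_i\mid\mathcal F_{i-1}]\|^2\le\big(C_J\sqrt q+2^{-J-1}\big)\|f_i\|^2$$
in $L_2(\mathbb P)$. Here $q$ is the supremum, over masks and over sets of at most $J$ added points, of the probability of $B_i$.

By Lemma 3.2, $q\to0$ as $\lambda_0\to\infty$ for fixed $J$. Choose $J$, and then $\lambda_0$, so that the factor above is at most $\kappa^2$. Since $f_{i-1}=\mathbf 1_{B_{i-1}}\mathbb E[f_i\mid\mathcal F_{i-1}]$, iteration gives $\mathbb Ef_1\le\kappa^m$. ■

The chains used below come from Angel et al. [1], who study dyadic tilings in which the tiles are available independently. Our tiles share points, so we have to extract a sparse family.

**Proof of Theorem 3.1** By Lemma 2.1, a bad rectangle has a bad *flat* half (same width) and a bad *narrow* half (same height).

Say that a dyadic rectangle of width $2^{-a}$ and height $2^{b-\ell}$, with $a\le b$, has *range* $[a,b]$ and *level* $b-a$. Tiles have level $0$. A flat half has range $[a,b-1]$ and a narrow half has range $[a+1,b]$.

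A *chain* is a sequence of rectangles $t_j=I_j\times J_j$, $0\le j\le m$, in which $I_{j+1}$ is a half of $I_j$ and $J_j$ is a half of $J_{j+1}$. Its members have a common level $i$, and $t_j$ has range $[a+j,a+j+i]$ for some $a$. The chain has range $[a,b]=[a,a+m+i]$ and *size* $v=b-a+1$.

From a chain of bad rectangles we extract a family of bad tiles by the following recursion.

1. If $i\le4G$, choose in each of $t_0,t_{5G},t_{10G},\dots$ a bad tile of the same height, by repeatedly taking narrow halves.
2. If $i>4G$ and all the intersections $t_j\cap t_{j+1}$ are bad, put a bad flat half of $t_0$ before them and a bad narrow half of $t_m$ after them. This is a bad chain of level $i-1$ with the same range. Continue with it.
3. Otherwise some $t_j\cap t_{j+1}$ is not bad. Then $t_j\setminus t_{j+1}$ and $t_{j+1}\setminus t_j$ are disjoint bad rectangles with the same range $[e,e+i-1]$, where $e=a+j+1$. Continue with each of them, with a left chain of range $[a,e-G]$, and with a right chain of range $[e+i-1+G,b]$, omitting empty ranges. The left chain is an initial part of the given chain if possible. If its range is too short for that, it is one bad rectangle obtained from $t_0$ by taking flat halves. The right chain is defined symmetrically.

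*The extracted family is sparse.* We show by induction that, for a selected tile of range $[c,c]$, the covering intervals may be given lengths $2^{u-\ell}$ with distinct $u\in[a,c-G+1]$. In case 1, use the vertical side of the previously selected member. Case 2 is immediate. In case 3, a tile from the left chain needs no new interval. A tile from one of the two middle rectangles does not meet the other, and the left chain is covered by one new interval with $u=e-G$. For a tile from the right chain, the three other parts are covered by $J_{j+1}$, for which $u=e+i$. In both cases the new value of $u$ is smaller than those given by the induction hypothesis.

*Counting.* Let $F(v,i)$ be the sum of $\kappa^{|W|}$ over all families $W$ that the recursion can produce from a given chain of size $v$ and level $i$. Put $\gamma=2^{-40}$. We claim that, for $\kappa$ small enough,
$$F(v,i)\le8^i\gamma^v/v^2. \tag{3}$$
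In case 1 we select at least $v/(9G)$ tiles, each in at most $2^{4G}$ ways. So (3) holds as soon as $2^{4G}\kappa\le(\gamma/4)^{9G}$.

For $i>4G$ we use induction on $v+i$. Case 2 contributes at most $4F(v,i-1)$, which is at most half the right side of (3). In case 3, put $p=e-a\ge1$ and $p'=b-(e+i-1)\ge1$, so that $p+p'=v-i$. There are at most $2^i$ choices for the left chain. Whether it is present or omitted, it contributes a factor of at most $16^iG^2\gamma^{p-G}/p^2$. The same holds on the right with $p'$. Since $\sum(pp')^{-2}\le14/(v-i)^2\le14i^2/v^2$, case 3 contributes at most
$$F(i,i-1)^2\cdot256^iG^4\gamma^{v-i-2G}\cdot\frac{14i^2}{v^2}\le14G^4\,2^{14i}\gamma^{i-2G}\,\frac{\gamma^v}{v^2}\le\frac{\gamma^v}{v^2}.$$
This proves (3).

The unit square is a chain of level $\ell$ and size $\ell+1$. With $\lambda_0$, $k$ and $\delta$ as in Lemma 3.3, we obtain $\alpha(\lambda)\le F(\ell+1,\ell)\le(8\gamma)^\ell\le C\lambda^{-6}$. ■

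## 4 Fully grown trees

In this section $k=1$.

**Theorem 4.1** *Let the noise be as in (B). There are $d_0$, $\delta>0$ and $\lambda_0$ such that $\alpha(\lambda)\le\lambda^{-6}$ for all $d\ge d_0$ and $\lambda\ge\lambda_0$.*

It is not obvious that any set with nonzero labels is neutral for $k=1$. Lemma 5.4 provides one, with 17 points. We use it to prove the bound over a finite range of $\lambda$, and the next lemma propagates the bound.

**Lemma 4.1** *There are absolute constants $D$ and $\lambda_*$ with the following property. If $d\ge2D$, $\lambda_0\ge\lambda_*$ and $\alpha(\lambda)\le\lambda^{-6}$ on $[\lambda_0,\lambda_0^7]$, then this bound holds for all $\lambda\ge\lambda_0$.*

**Proof of Lemma 4.1** Put $u=22$, $w=u^2+u$ and $D=u(3w^2+1)$. All constants in this proof are absolute. Let $\lambda=m^3>\lambda_0^7$, and assume inductively that the bound holds on $[\lambda_0,\lambda/2]$. This interval contains $[\sqrt m/2,m]$.

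In each of the first $D$ directions, divide the unit cube into $R=\lceil m^2\rceil$ equal slabs. Call a box bad if its points are not $\delta$-neutral. Each slab is bad with probability at most $Cm^{-6}$.

Call $\mathbf z$ *central* if one of its coordinates $D+1,\dots,2D$ lies in $[m^{-1/2},1-m^{-1/2}]$. Suppose a central point with any label is added to a slab. Cutting through that point leaves two boxes with means in $[\sqrt m/2,m]$. By Lemma 2.1, the slab is then bad with probability at most $Cm^{-3}$.

We exclude the following four events.

| Event | Probability at most |
|---|---|
| Some point is not central | $m^3(2m^{-1/2})^D$ |
| Two points share a slab in $u$ directions | $Cm^{6-2u}$ |
| For some point, $u$ other points each share a slab with it in two directions | $m^3(C/m)^u$ |
| For some choice of one slab per direction, $3D$ points each lie in two chosen slabs | $R^D(C/m)^{3D}$ |

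Each bound is $\mathcal O(m^{-19})$. If the cube is bad, Lemma 2.1 gives a bad slab in each of the $D$ directions. Choose one per direction.

Suppose that some point $\mathbf z$ lies in $w$ chosen slabs. Fewer than $u$ other points lie in two of these, and each lies in fewer than $u$ of them. Discarding the slabs that contain such points leaves $u$ bad slabs that pairwise share only $\mathbf z$.

Otherwise, join two chosen slabs when they share a point of the process. This graph has average degree at most $3w^2$. By Turán's theorem, there are $u$ bad slabs that pairwise share no point.

Now fix $u$ slabs in distinct directions. The union of their pairwise intersections has mean at most $C/m$, so it is empty with probability at least $1/2$. Given that it is empty, the slabs are independent, and the probability that each is bad is at most doubled. The second alternative therefore has probability at most $CR^u(Cm^{-6})^u$. By the same argument and Mecke's formula, the first has probability at most $Cm^3(Cm^{-3})^u$.

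Altogether $\alpha(\lambda)\le Cm^{-19}\le m^{-18}=\lambda^{-6}$, provided $\lambda_*$ is large. ■

**Proof of Theorem 4.1** Neutrality is preserved when all labels are multiplied by a constant. By Lemma 5.4, there are compact intervals $I_1,\dots,I_{17}$ with the following properties:

- their product lies in an open set of neutral label vectors;
- the 34 intervals $\pm I_j$ are disjoint;
- each of these intervals has probability at least $2p$ under the noise law, for some $p>0$.

Put $g=\lfloor p\lambda\rfloor$. Except with probability $Ce^{-c\lambda}$, the process has at most $2\lambda$ points, each of the 34 intervals contains at least $g$ labels, and the numbers of positive and negative labels differ by at most $g$. Choose $\lambda_0\ge\lambda_*$ so that $g\ge2$ and $Ce^{-c\lambda}\le\lambda^{-6}/3$ for $\lambda\ge\lambda_0$.

Next choose $\delta$ so small that perturbations of size $\delta$ keep $\prod I_j$ inside the open set, and so that $\lambda_0^7\,\mathbb P(|\varepsilon|\le\delta)\le\lambda_0^{-42}/3$. For $\lambda\in[\lambda_0,\lambda_0^7]$, all labels then exceed $\delta$ in absolute value, except with probability $\lambda^{-6}/3$.

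When all these conditions hold, the labels admit a $\delta$-neutral arrangement in the plane. Form $g$ copies of the 17-point set and $g$ copies of its negative. Together they use equally many labels of each sign. Place them one after another along the first axis, which leaves $2g-1\ge g+1$ gaps between them. Put as many pairs of opposite signs as possible in the first gap, in alternating order. At most $g$ labels remain, and each gets a gap of its own. By Lemma 2.1, this arrangement is $\delta$-neutral.

The arrangement only prescribes the order of the points along two axes. Given the labels, the pairs of coordinates $(1,2),(3,4),\dots$ realize it independently, each with probability at least $(\lceil2\lambda_0^7\rceil!)^{-2}$. For a large enough $d_0\ge2D$ and all $d\ge d_0$, some pair does so except with probability $\lambda_0^{-42}/3$. Thus $\alpha(\lambda)\le\lambda^{-6}$ on $[\lambda_0,\lambda_0^7]$, and Lemma 4.1 applies. ■

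## 5 Some technical lemmas

In the first two lemmas, the noise and $\eta$ are as in section 3. Let $\mathcal I$ be a partition of $[-10\eta,10\eta]$ into intervals of length $\eta/10$. Choose $\rho>0$ so that each of them has noise probability at least $3\rho$.

We now define *steering* to a target $s$. Read labels $e_1,e_2,\dots$ in order, and let $b$ be the partial sum at the last cut, initially $0$. Whenever $|S_t-b|\le1$ and no attempt is in progress, start an *attempt* in the direction of $s$ (upwards if $s=b$).

An upward attempt asks the partial sums to travel to $b-1.5\eta$, then to jump to $b+7\eta$, then to jump to $b+2.5\eta$, each up to an error $\eta/10$. If they do, we cut. The block just completed is elementary, and $b$ has moved by an amount between $2\eta$ and $3\eta$. Downward attempts are symmetric. When $\eta\le|s-b|\le5\eta$, the last jump is omitted and a success ends the procedure. The remaining block is then elementary in any list whose total is $s$.

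An attempt lasts at most $\ell_0=\ell_0(\eta)$ steps. Each step asks for a label in a specified member of $\mathcal I$, and the attempt is abandoned at the first failure. At most $|s|/(2\eta)+2$ successes are needed.

**Lemma 5.1** *Let $(e_t)$ be an adapted sequence in which each step is declared regular or irregular before it is observed, and observe it up to its $T$-th regular step. Assume that at regular steps $|e_t|\le1$ and each member of $\mathcal I$ has conditional probability at least $\rho$. Attempts are abandoned at irregular steps. Put*
$$K=\sum_{\text{irregular}}(1+|e_t|)+\sum_{\text{regular}}\big|\mathbb E[e_t\mid\text{past}]\big|.$$
*For every $\gamma>0$ there is $\Lambda(\gamma)$ such that, if $h\ge1$, $|s|\le h$, $\mathbb EK\le h$ and $T\ge\Lambda(\gamma)h^2$, then steering to $s$ ends with probability at least $1-\gamma$.*

**Proof of Lemma 5.1** Each attempt succeeds or meets an irregular step with conditional probability at least $\rho^{\ell_0}$. So the number $A$ of attempts satisfies $\mathbb EA\le Ch$.

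Let $W$ be the martingale that sums the terms $\operatorname{sign}(S_{t-1}-b)(e_t-\mathbb E[e_t\mid\text{past}])$ over the regular steps outside attempts. Its terms are bounded by $2$ and have conditional variance at least $c>0$. At these steps $|S_{t-1}-b|>1$, so $|S-b|$ changes by exactly $\operatorname{sign}(S_{t-1}-b)e_t$. Since $|S-b|\ge0$, we have $W\ge-\ell_0A-K$ at all times.

By Markov's inequality, $\ell_0A+K<C'h$ with probability at least $1-\gamma/2$. If this holds and steering has not ended, then $W$ stays above $-C'h$ for at least $T-C'h$ terms. Let $H\ge C'h$. By optional stopping, $W$ leaves $(-C'h,H)$ at the top with probability at most $(C'h+2)/H$, and the expected number of terms before it leaves is at most $(H+2)^2/c$. Take $H/h$ large, and then $T/h^2$ large. ■

**Lemma 5.2** *There is $\omega\in(0,1]$ with the following property. Consider an infinite list of independent noise labels with independent uniform $y$-coordinates. Let $\tau$ be the first $v$ such that $S_v\ge\eta$ and $(0,v]$ is elementary or special. Then, uniformly over masks,*
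$$\mathbb P\Big(\sup_{t\le\tau}S_t\ge H\Big)=o(1/H)\quad\text{as }H\to\infty.$$
*The same holds with all signs reversed.*

**Proof of Lemma 5.2** Fix the first $t$ points, and suppose that $a=S_t>1$. Kill the walk when it first falls to $1$ or below. We claim that there is a constant $p>0$ such that, for some $v>t$ depending only on $t$,
$$\mathbb E\big[S_v\,\mathbf 1_{[\text{alive at }v,\ (0,v]\text{ is special}]}\big]\ge pa. \tag{4}$$
Take $h\ge t$ large, $m=\lceil\Lambda'h^2\rceil$, $v=t+m$ and $\omega=\Lambda'^{-1/2}$, where $\Lambda'$ is a large constant.

*The labels.* By optional stopping, the walk reaches $h$ alive with probability at least $ca/h$, and it leaves $(1,h)$ in expected time at most $Cah$. So, for a large constant $C'\le\Lambda'$, it reaches $h$ alive within $C'h^2$ steps with probability at least $ca/(2h)$. By Donsker's theorem, it then stays in $[h/2,2h]$ until time $v$ with probability bounded below. Moreover, except with probability $\mathcal O(e^{-ch^2})$, each member of $\mathcal I$ contains at least $2\rho m$ of the $m$ new labels. All these events hold together with probability at least $c'a/h$. To prove (4), it suffices to show that, given such labels, $(0,v]$ is special with probability at least $1/2$.

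*The $y$-order.* Let $N_I$ be the number of new points in the mask interval $I$. We have $\mathbb E\sum\sqrt{N_I}\le\omega\sqrt m\le2h$. So with probability at least $3/4$ we have $\sum\sqrt{N_I}\le8h$, and hence $\sum N_I\le64h^2$. Condition on a set of new $y$-values with this property. The new labels are assigned to these values in uniformly random order, and their sum $s'$ satisfies $|s'|\le3h$.

Read the block by increasing $y$ and steer to $S_v$. Declare the merged entries and the $t$ old points irregular. Put $T=\lceil\Lambda(1/4)(22h)^2\rceil$ and $T'=T+64h^2$. At most $T'$ new labels are used up to the $T$-th regular step. For large $\Lambda'$ we have $T'\le\rho m$, so the condition on $\mathcal I$ in Lemma 5.1 holds.

A sample of $j$ new labels drawn without replacement has a sum with mean $js'/m$ and variance at most $j$. It follows that
$$\mathbb EK\le2t+\sum_I\Big(2\sqrt{N_I}+\frac{3hN_I}m\Big)+\frac{2T(3h+\sqrt{T'})}m\le22h$$
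for large $\Lambda'$. By Lemma 5.1, steering ends with probability at least $3/4$. Since $(3/4)^2>1/2$, (4) is proved.

*Conclusion.* Consider the probability that the walk goes on to reach $H$ alive, no later than $\tau$. Let $\phi(t,H)$ be the supremum of $H/a$ times this probability, over all masks and all initial lists of length $t$ with $a=S_t>1$. The walk stopped at its killing time is a positive martingale, so $\phi\le1$. For $H>v$, conditioning at time $v$ and using (4) gives
$$\phi(t,H)\le(1-p)\,\phi(v,H).$$
Iterating, we find that $\phi(t,H)\to0$ as $H\to\infty$, for every $t$.

Finally, make upward attempts from the level $b=0$. A success forces $\tau$ to occur. The number of attempts has finite mean, and their end times $T_j$ do not depend on the mask. To reach a large $H$ by time $\tau$, the walk must do so after some failed attempt, starting from a level in $(1,1+\ell_0]$ and staying above $1$. Hence
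$$H\,\mathbb P\Big(\sup_{t\le\tau}S_t\ge H\Big)\le(1+\ell_0)\,\mathbb E\sum_j\phi(T_j,H),$$
which tends to $0$ by dominated convergence. Apply the same argument to $-\varepsilon$ and keep the smaller $\omega$. ■

The next lemma follows an idea familiar from the theory of global functions (Keevash et al. [7]): a rare event that stays rare when a few coordinates are fixed has little weight in low degrees.

**Lemma 5.3** *Let $\Pi$ be a Poisson process with finite diffuse intensity $\nu$, and let $\Pi'$ be an independent thinning of it with retention probabilities at most $1/2$. Let $B$ be a set of configurations such that $\mathbb P(\Pi\cup z\in B)\le q$ for every set $z$ of at most $J$ points. If $f=f(\Pi)$ is square integrable and vanishes off $B$, then*
$$\|\mathbb E[f\mid\Pi']\|^2\le\big(C_J\sqrt q+2^{-J-1}\big)\|f\|^2.$$

**Proof of Lemma 5.3** We use the chaos expansion $f=\sum_jI_j(\varphi_j)$, whose terms are orthogonal and satisfy $\|I_j(\varphi_j)\|^2=j!\|\varphi_j\|^2$ [8, Chapters 12 and 18]. Conditioning on $\Pi'$ replaces $I_j$ by the corresponding integral with respect to $\Pi'$. This keeps the terms orthogonal and multiplies the $j$-th squared norm by at most $2^{-j}$. It remains to bound $g=I_j(\varphi_j)$ for $j\le J$.

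Let $\varphi$ be a bounded symmetric kernel. Grouping the terms of the square according to the points shared by the two factors gives
$$I_j(\varphi)^2=\sum_{u=0}^ju!\binom ju^2\sum_zI_{2j-2u}(\varphi_z\otimes\varphi_z)(\Pi\setminus z).$$
Here $z$ runs over the $u$-tuples of distinct points of $\Pi$, and $\varphi_z=\varphi(z,\cdot)$. By Mecke's formula and the Cauchy-Schwarz inequality,
$$\mathbb E[I_j(\varphi)^2\mathbf 1_B]\le C\sum_u\int\|\varphi_z\|^2\,\mathbb P(\Pi\cup z\in B)^{1/2}\,\nu^u(dz)\le C\sqrt q\,\|I_j(\varphi)\|^2,$$
where $C$ depends only on $J$. This extends by density to square integrable kernels. Since $\|g\|^2=\mathbb E[fg\mathbf 1_B]\le\|f\|\,\|g\mathbf 1_B\|$, we get $\|g\|^2\le C\sqrt q\,\|f\|^2$. ■

**Lemma 5.4** *Let $k=1$. There are 17 points in the plane, with distinct coordinates, that are neutral for every label vector in some nonempty open subset of $\mathbb R^{17}$.*

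**Proof of Lemma 5.4** Let $\xi>0$ be small. Take the point $a_0=(0,0)$ with label $\xi$, the eight points below, and their reflections through the origin with the same labels.

| Point | $a_L$ | $b_L$ | $c$ | $b_T$ | $b_B$ | $a_T$ | $b_R$ | $a_R$ |
|---|---|---|---|---|---|---|---|---|
| Position | $(1,3)$ | $(2,5)$ | $(3,6)$ | $(4,7)$ | $(5,1)$ | $(6,8)$ | $(7,4)$ | $(8,2)$ |
| Label | $\xi$ | $-10$ | $10$ | $-10$ | $-1$ | $\xi$ | $-1$ | $2\xi$ |

Every tree starts with cuts at $y=\pm1$, and the two half-planes are then treated independently. We construct a forest that vanishes on $\{y>0\}$.

Let $P_{uv}=[2,u]\times[v,7]$ and $Z=P_{71}$. Up to null sets, the rest of the half-plane consists of seven *outer pieces*:

- $M=\{0<y<1\}$;
- $T_1$ and $T_2$, the parts of $\{y>7\}$ to the left and to the right of $x=6$;
- $L_1$ and $L_2$, the parts of $\{x<2,\ 1<y<7\}$ above and below $y=3$;
- $R_1$ and $R_2$, the parts of $\{x>7,\ 1<y<7\}$ above and below $y=2$.

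The *frame* consists of the cuts $y=1$, $y=7$, $x=2$, $x=7$, in this order. It gives $M$ to $a_0$, $T_1\cup T_2$ to $a_T$, $L_1\cup L_2$ to $a_L$ and $R_1\cup R_2$ to $a_R$. The cell $Z$ holds $c$ and has one $b$-point on each side. A point on a side of its cell can be *shaved*, that is, cut off into a leaf of zero volume. Let $V$ be the linear span of the indicators of $P_{71},P_{61},P_{72},P_{73},P_{62}$.

*Five inner forests.* For each of these five boxes $P_{uv}$, start with the frame. Cut at $x=u$ and give the right part to $b_R$. Then cut at $y=v$ and give the lower part to $b_B$. What remains is $P_{uv}$, holding $c$, $b_T$ and $b_L$.

Using shavings and cuts at $y=6$, we may give the part of $P_{uv}$ above $y=6$ to either $b_T$ or $c$, and independently the part below to either $b_L$ or $c$. If $c$ gets neither part, it has a leaf of zero volume. Mixing these four trees, we can make the value on $P_{uv}$ any constant $\theta_{uv}\in(-10,10)$. On $Z$, the sum of the five forests is
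$$\sum(\theta_{uv}+1)\mathbf 1_{P_{uv}}-5\cdot\mathbf 1_Z.$$
It vanishes when $\theta_{71}=4$ and the other $\theta_{uv}$ equal $-1$. By varying the $\theta_{uv}$, we can make it equal to any small element of $V$. This remains true after a small change of the labels, because the indicators of the leaves of $b_R$ and $b_B$ belong to $V$.

*Seven outer trees.* For each outer piece $Q$ we define a tree $A_Q$. In each of them, $c$ takes the last remaining cell after all the $b$-points still in that cell have been shaved.

- $A_M$: use the frame with $b_B$ sent down, and cut at $y=0$ so that $b_B$ takes $M$.
- $A_{T_1}$: use the frame with $b_T$ sent up, and cut at $x=6$. Then $b_T$ takes $T_1$ and $a_T$ takes $T_2$.
- $A_{L_1}$: use the frame with $b_L$ sent left, and cut at $y=3$. Then $b_L$ takes $L_1$ and $a_L$ takes $L_2$.
- $A_{R_1}$: use the frame with $b_R$ sent right, and cut at $y=2$. Then $b_R$ takes $R_1$ and $a_R$ takes $R_2$.
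- $A_{L_2}$: make the frame cuts other than $x=2$, and cut at $y=3$ so that $b_B$ takes $\{x<7,\ 1<y<3\}$. Above this, cut at $x=2$. Then $a_L$ takes $L_1$ and $c$ takes $P_{73}$.
- $A_{R_2}$: make the frame cuts other than $x=7$, and cut at $y=2$ so that $b_B$ takes $\{x>2,\ 1<y<2\}$. Above this, cut at $x=7$. Then $a_R$ takes $R_1$ and $c$ takes $P_{72}$.
- $A_{T_2}$: cut at $y=1$, and then at $x=6$ with $a_T$ sent left. On the right, cut at $y=2$, so that $b_R$ takes $\{x>6,\ y>2\}$ and $a_R$ takes the rest. On the left, cut at $y=7$ and $x=2$. Then $a_T$ takes $T_1$, $a_L$ takes $L_1\cup L_2$ and $c$ takes $P_{61}$.

Whatever the labels, each $A_Q$ is constant on every outer piece, and its restriction to $Z$ belongs to $V$.

*Cancellation.* We seek weights $w_Q>0$ such that $\sum w_QA_Q$ cancels the sum of the five inner forests on the outer pieces. This is a system of seven linear equations that does not involve the $\theta_{uv}$.

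For $\xi=0$, outside $Z$, we have $A_Q=-10\cdot\mathbf 1_Q$ for $Q\in\{T_1,L_1\}$, $A_{T_2}=-\mathbf 1_{T_2}-\mathbf 1_{R_1}$, and $A_Q=-\mathbf 1_Q$ for the other pieces. So the system is invertible for small $\xi$, and its solution is
$$(w_M,w_{T_1},w_{T_2},w_{L_1},w_{L_2},w_{R_1},w_{R_2})=\xi\,\big(5,\tfrac12,5,\tfrac12,5,5,10\big)+\mathcal O(\xi^2).$$
These weights are small and positive, and they remain so for nearby label vectors. On $Z$, the function $\sum w_QA_Q$ is a small element of $V$, which we cancel by adjusting the $\theta_{uv}$. Dividing by $5+\sum w_Q$ gives the required forest. ■
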